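\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\NI}{\mathrel{|\mkern-6mu\sim}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}
\newcommand{\Pit}{\boldsymbol{\Pi}^1_2}

\title{Shoham Models, Finitely Many Copies\\ and $\Sigma^1_2$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kraus, Lehmann and Magidor obtained their representation theorem for preferential relations by dropping two requirements of Shoham's semantics: that each world label at most one state, and that preference be well-founded. We determine what it costs to restore both, over a countably infinite propositional language. The relations that have an injective well-founded model form a $\Sig$-complete set. It is $\Sig$-hard even to separate them from the relations whose well-founded models all repeat some world infinitely often. This remains so among relations that have both an injective model and a model of height at most $\omega$. Consequently, no countable list of rules, even infinitary ones with Borel side conditions, characterizes the relations of well-founded models with one copy, or with finitely many copies, of each world. Removing copies may raise the necessary height from $\omega$ past any given countable ordinal; for decidable relations the exact bound is $\delta^1_2$. The threshold $\omega$ is sharp: a relation that has a model of finite height and a model with finitely many copies of each world has a model of the latter kind of height at most $\omega$.
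\end{abstract}

\section{Introduction}

\subsection{States and worlds}

In the semantics of Y.~Shoham~\cite{Shoham}, a reasoner orders the possible worlds by normality. Given a premise, the reasoner accepts what holds in the most normal worlds compatible with it. S.~Kraus, D.~Lehmann and M.~Magidor~\cite{KLM} showed that a variant of this picture is captured exactly by the six rules of the system {\bf P}. In their variant the order is placed on {\em states}, and many states may carry the same world. The order may also have infinite descending chains, provided it is smooth.

Section~5.2 of \cite{KLM} singles out these two departures from Shoham's account and observes that each is needed. This leaves two natural hopes for improving the representation theorem. Some further rules might characterize the relations for which neither departure is needed. Failing that, one might obtain a characterization by relaxing Shoham's requirements a little, allowing two copies of each world, or finitely many. We show that both hopes fail, and we measure the failure exactly.

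\subsection{The price of Shoham's requirements}

Throughout, the language is propositional with countably infinitely many variables, and preference is a smooth strict partial order. A model is {\em injective} if each world labels at most one state, and {\em finite-to-one} if each world labels finitely many. No uniform bound is required. A {\em Shoham model} is an injective well-founded model.\footnote{The term used in \cite{KLM} is {\em well-order}. We take it to mean a well-founded partial order, the notion studied in \cite{LM}. Linearity is never assumed.} There are three results.

\begin{enumerate}
\item The set of relations that have a Shoham model is $\Sig$-complete. So is the set of those that have a finite-to-one well-founded model, and every set between the two is $\Sig$-hard (theorem~\ref{th:complete}). The definition, ``there is a model in which no sequence descends forever'', therefore has the simplest possible logical form. In particular it cannot be replaced by countably many rules (corollary~\ref{co:rules}).

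\item For every countable ordinal $\xi$, some relation has a model of height at most $\omega$ and a Shoham model, while all its finite-to-one well-founded models have height greater than $\xi$. For decidable relations, the supremum of the least heights of Shoham models is $\delta^1_2$, the first ordinal that is not the type of a $\Delta^1_2$ well-ordering (corollary~\ref{co:height}).

\item Nothing of this kind happens below $\omega$. A relation that has a model of finite height and a finite-to-one model, well-founded or not, has a finite-to-one model of height at most $\omega$ (theorem~\ref{th:finite}).
\end{enumerate}

Every relation used in our lower bounds has an injective model, and also has a well-founded model. The whole difficulty lies in meeting the two requirements in the same model. A complete understanding of each requirement alone would not remove it.

\subsection{Earlier work}

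The example at the end of section~5.2 of \cite{KLM} needs two copies of one world. Lehmann and Magidor \cite[Lemma~1]{LM} gave a preferential relation with no well-founded model. These two examples are the direct predecessors of our results.

For finite languages, well-foundedness is no issue, and M.~Freund~\cite{Freund} characterized the relations with injective models. Injective models for infinite languages were studied further by R.~Pino P\'erez and C.~Uzc\'ategui~\cite{PU} and by Z.~Zhu et al.~\cite{Zhu}. The latter asked for a characterization by rules and established limits on what postulates of the customary form can characterize. K.~Schlechta \cite[Proposition~5.2.15]{Schlechta} and J.~Ben-Naim~\cite{BN} excluded so-called normal characterizations of certain families of relations with arbitrary sets of premises. Here premises are single formulas, as in \cite{KLM}. We know of no published complexity classification for the conjunction of Shoham's requirements, nor of a trade-off between copies and ordinal height.

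Three ideas are borrowed. Placing finite models side by side to define a relation on an infinite language comes from \cite[Lemma~3]{LM}. The covering argument in lemma~\ref{le:decode} uses a standard form of the independent family of G.~Fichtenholz, L.~Kantorovich and F.~Hausdorff~\cite{Hausdorff}. The use of $\Sig$-completeness to exclude a characterization has a precedent in the work of S.~Todor\v{c}evi\'c and Z.~Vidny\'anszky~\cite{TV} on Borel colorings.

\subsection{Plan of this paper}

Section~\ref{sec:prelim} fixes notation and states the facts of descriptive set theory we use. Section~\ref{sec:supports} solves a combinatorial problem about labeled orders; the gap between one copy and infinitely many is created there. Section~\ref{sec:relations} translates that problem into consequence relations and draws the conclusions. Section~\ref{sec:finite}, which depends only on section~\ref{sec:prelim}, treats finite height.

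\section{The language, models and trees}\label{sec:prelim}

\subsection{The language and its models}

Let $L$ be the propositional language on a countably infinite, effectively given set of variables. A world is identified with the set of variables true in it. With the product topology, the worlds form a compact metrizable space whose clopen sets are those defined by formulas. The closure of a set $E$ of worlds is written $\overline E$. A consequence relation is a point of the space $2^{L\times L}$.

Consider a triple $W=\langle S,l,\prec\rangle$, where $\prec$ is a strict partial order on the set $S$ of states and $l$ labels each state with a world. A state satisfies a formula when its label does. It is {\em $\alpha$-minimal} if it satisfies $\alpha$ and none of its predecessors does. By a predecessor of $s$ we mean any $t\prec s$.

\begin{definition}[\cite{KLM}]
The triple $W$ is a {\em model} iff it is smooth: for every $\alpha$, each state that satisfies $\alpha$ is $\alpha$-minimal or has an $\alpha$-minimal predecessor. The relation it defines consists of the assertions $\alpha\NI\beta$ such that all $\alpha$-minimal states satisfy $\beta$.
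\end{definition}

When we say that $W$ is a model {\em of} a relation, or that the relation {\em has} the model $W$, we mean that $W$ defines exactly that relation. By \cite[Theorem~3]{KLM}, the relations that have a model are those closed under the rules of {\bf P}. Well-founded triples are always smooth. By smoothness, a model satisfies $\alpha\NI{\bf false}$ iff none of its states satisfies $\alpha$.

In a well-founded order the {\em rank} of $s$ is $\rho(s)=\sup\{\rho(t)+1\mid t\prec s\}$, and the {\em height} of the order is $\sup_s(\rho(s)+1)$. Thus the height is at most $\omega$ iff all ranks are finite.

\begin{lemma}\label{le:countable}
Every model has a countable substructure that is a model of the same relation.
\end{lemma}
\begin{proof}
For each assertion $\alpha\NI\beta$ that fails, select an $\alpha$-minimal state falsifying $\beta$. Whenever a selected state satisfies a formula $\alpha$ without being $\alpha$-minimal, select an $\alpha$-minimal predecessor of it. After $\omega$ rounds countably many states have been selected. A selected state is $\alpha$-minimal among the selected states iff it is $\alpha$-minimal in the original model. Smoothness and the equality of the relations follow.
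\end{proof}

Passing to a substructure increases neither the height nor the number of copies of any world. In particular, countably many copies always suffice.

\subsection{Trees}\label{subsec:trees}

A {\em tree on $2\times\omega$} is a non-empty set $T$ of pairs $(\sigma,\tau)\in\bigcup_n 2^n\times\omega^n$, closed under taking initial segments of equal length. For $z\in2^\omega$ let
\[
T(z)=\{\tau\mid(z\res n,\tau)\in T\mbox{, where $n$ is the length of }\tau\}.
\]
For $\tau\in T(z)$, put $\|\tau\|_z=\infty$ if $\tau$ lies on an infinite branch of $T(z)$. Otherwise $\|\tau\|_z$ is the supremum of $\|\tau'\|_z+1$ over the immediate extensions $\tau'$ of $\tau$ in $T(z)$. We regard $\infty$ as larger than all ordinals. Let $\|T(z)\|$ be the value at the empty sequence, and let
\[
\|T\|=\min_{z\in2^\omega}\|T(z)\|.
\]
So $\|T\|<\infty$ iff some $T(z)$ is well-founded.

A set is $\Sig$ if it is a projection of a coanalytic set, and $\Pit$ if its complement is $\Sig$. It is $\Sig$-{\em hard} if every $\Sig$ subset of $2^\omega$ is its preimage under a continuous map, and $\Sig$-{\em complete} if, in addition, it is $\Sig$. Lightface symbols denote the effective classes. We use the following standard facts; see \cite[Sections~25 and~37]{Kechris} and \cite[Sections~4A and~4E]{Mosch}.

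\begin{description}
\item[Normal form.] For every $\Sig$ set $A\subseteq2^\omega$ there is a continuous map $a\mapsto T_a$ into the trees on $2\times\omega$ such that $a\in A$ iff $\|T_a\|<\infty$. If $A$ is $\Sigma^1_2$, the map may be taken computable.
\item[Hierarchy.] The class $\Pit$ is closed under countable intersections and continuous preimages. Some $\Sig$ subset of $2^\omega$ is not $\Pit$.
\item[Basis theorem.] Every non-empty $\Sigma^1_2$ subset of $2^\omega$ has a $\Delta^1_2$ element.
\end{description}

\section{Supports and realizations}\label{sec:supports}

\subsection{The supports attached to a tree}

Fix a tree $T$ on $2\times\omega$. We shall define a countable set $V$ of {\em items} and give each item finitely many {\em supports}. The task will be to arrange copies of items in a partial order so that each copy lies above one of its supports.

Informally, there is a client $y_r$ for every clopen subset $r$ of $2^\omega$. It must lie above a copy of one of two roots, and it tolerates no copy of its marker $m_r$ below it. The more clients a copy of a root serves, the fewer markers that copy may use. If the roots have finitely many copies, one copy serves so many clients that they pin down a finite set of points $z$. Deprived of the corresponding markers, this copy has to rest on a simulation of the trees $T(z)$.

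Let $R$ be the countable set of clopen subsets of $2^\omega$, viewed as functions $r:2^\omega\to\{0,1\}$. For $H\subseteq R$ and $e\in\{0,1\}$, define the closed set
\[
Z_e(H)=\{z\in2^\omega\mid r(z)=e\mbox{ for all }r\in H\}.
\]
A {\em node} is a tuple
\[
u=\bigl(e,n,G,(\sigma_i,\tau_i)_{i<k}\bigr)
\]
in which $e\in\{0,1\}$, $n,k\geq0$, $G\subseteq R$ is finite, $\sigma_i\in2^n$ and $\tau_i\in\omega^n$. We call $e$ its sign, $n$ its depth and $k$ its width. The node is {\em correct} if every $(\sigma_i,\tau_i)$ is in $T$ and every $z\in Z_e(G)$ extends some $\sigma_i$.

The set $V$ consists of all nodes, two {\em roots} $g_0,g_1$, and a {\em client} $y_r$ and a {\em marker} $m_r$ for each $r\in R$. It does not depend on $T$. We write $V_r=V\setminus\{y_r,m_r\}$.

The {\em children} of $g_e$ are the correct nodes of sign $e$ and depth $0$. The children of the node $u$ above are the correct nodes $(e,n+1,G',(\sigma'_i,\tau'_i)_{i<k})$ in which $\sigma'_i$ extends $\sigma_i$ and $\tau'_i$ extends $\tau_i$ for all $i<k$. No relation between $G'$ and $G$ is required. The supports are as follows.
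\begin{center}
\begin{tabular}{ll}
item & its supports\\ \hline
$m_r$ & $\emptyset$\\
$y_r$ & $\{g_0\}$ and $\{g_1\}$\\
$g_e$ & the set of all children of $g_e$\\
$u$ & the set of all children of $u$, and each $\{m_r\}$ with $r\in G$
\end{tabular}
\end{center}
No item belongs to one of its own supports. Membership in a support is decidable from $T$.

\begin{definition}
A {\em realization} is a strict partial order $\langle A,<\rangle$ with a labeling $\lambda:A\to V$ such that:
\begin{description}
\item[(R1)] for each $a\in A$, the set $\{\lambda(b)\mid b<a\}$ includes a support of $\lambda(a)$;
\item[(R2)] for each $r\in R$, there is an $a\in A$ with $\lambda(a)=y_r$ and $\lambda(b)\in V_r$ for all $b<a$.
\end{description}
\end{definition}

\subsection{Building and decoding realizations}

\begin{lemma}\label{le:build}
For every $z\in2^\omega$ there is an order $<_z$ on $V$ that, with the identity labeling, is a realization. If $T(z)$ is well-founded, so is $<_z$.
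\end{lemma}
\begin{proof}
Put $H_e=\{r\mid r(z)=e\}$. Draw an arrow from $y_r$ to $g_{r(z)}$, and from each root to each of its children. From a node of sign $e$ with $G\subseteq H_e$, draw arrows to all its children. From a node of sign $e$ with $G\not\subseteq H_e$, draw arrows to the markers $m_r$ with $r\in G\setminus H_e$. Let $v<_z w$ mean that a non-empty path of arrows leads from $w$ to $v$.

Arrows lead from clients to roots, then to nodes of increasing depth, and then to markers. So there is no cycle, and $<_z$ is a strict partial order. Condition (R1) holds by construction. If $r\in H_e$, then from $y_r$ one reaches only $g_e$, nodes of sign $e$, and markers $m_{r'}$ with $r'\notin H_e$. This gives (R2).

Suppose $<_z$ is not well-founded. Then there is an infinite path of arrows. From some point on it consists of correct nodes of a fixed sign $e$ and a fixed width $k$, each a child of the previous one and each with $G\subseteq H_e$. For each of them $z\in Z_e(G)$, so $z$ extends $\sigma_i$ for some $i<k$. One index $i$ serves infinitely often. The union of the corresponding sequences $\tau_i$ is an infinite branch of $T(z)$.
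\end{proof}

The converse holds even if finitely many copies are allowed.

\begin{lemma}\label{le:decode}
If a realization is well-founded and its labeling is finite-to-one, then $\|T\|$ is smaller than its height.
\end{lemma}
\begin{proof}
Let $h_1,\ldots,h_p$ be the elements labeled by roots, say $\lambda(h_j)=g_{e_j}$. Let $H^j$ be the set of those $r$ for which no element below $h_j$ is labeled $m_r$. The sets $H^j$ cover $R$. Indeed, by (R1), the element provided by (R2) for $r$ lies above some $h_j$, and then $r\in H^j$ by transitivity.

Suppose all the sets $Z_{e_j}(H^j)$ are infinite. Choose pairwise distinct points $z^j\in Z_{e_j}(H^j)$. There is an $r\in R$ with $r(z^j)\neq e_j$ for all $j$. This $r$ belongs to no $H^j$, a contradiction. We may therefore fix $j$ and write $h,e,H$ for $h_j,e_j,H^j$, so that
\[
Z_e(H)=\{z_0,\ldots,z_{k-1}\}
\]
is finite. For the moment $k=0$ is not excluded.

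By compactness, for each $n$ there is a finite $G_n\subseteq H$ such that every point of $Z_e(G_n)$ extends some $z_i\res n$. Hence, whenever $\tau_i\in T(z_i)$ has length $n$ for all $i<k$, the node
\[
u(n,\vec\tau)=\bigl(e,n,G_n,(z_i\res n,\tau_i)_{i<k}\bigr)
\]
is correct. We claim:
\begin{quote}
if $a<h$ and $\lambda(a)=u(n,\vec\tau)$, then $\|\tau_i\|_{z_i}\leq\rho(a)$ for some $i<k$.
\end{quote}
We argue by induction on $\rho(a)$. If the conclusion fails, each $\tau_i$ has an immediate extension $\tau'_i\in T(z_i)$ with $\|\tau'_i\|_{z_i}\geq\rho(a)$. Since $G_n\subseteq H$, no marker $m_r$ with $r\in G_n$ occurs below $a$. By (R1), all the children of $u(n,\vec\tau)$ occur below $a$. So some $b<a$ is labeled $u(n+1,\vec\tau\,')$. The induction hypothesis gives an $i<k$ with $\|\tau'_i\|_{z_i}\leq\rho(b)<\rho(a)$, a contradiction. The claim is proved.

The node $u(0,\vec\tau)$, with all $\tau_i$ empty, is a child of $g_e$. By (R1) it labels some $a<h$. By the claim there is an $i<k$ with $\|T(z_i)\|\leq\rho(a)$.
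\end{proof}

\section{From realizations to consequence relations}\label{sec:relations}

\subsection{The model $W_T$}

We want a single relation that is compatible with all the orders $<_z$, but that forces each of its finite-to-one models to contain a realization. Its model will be made of {\em chains} and {\em towers}. The chains imitate every finite part of every $<_z$, so that no assertion can reveal which $z$ has been chosen. The towers put infinitely many copies of each client to work, which forces a finite-to-one model to share a copy between two towers.

\begin{definition}
Consider pairs $(F,\langle v_1,\ldots,v_n\rangle)$, where $F\subseteq V$ is finite, $n\geq0$, and the $v_i$ are distinct elements of $F$. Such a pair is a {\em sketch} iff each $v_i$ has a support whose intersection with $F$ is included in $\{v_1,\ldots,v_{i-1}\}$.
\end{definition}

We name the variables of $L$ as follows, effectively and independently of $T$. For each item $v$ there are two variables, $v$ and $v^*$. Each pair as above, sketch or not, owns infinitely many variables, called its {\em tags}. Each $c\in R\times\omega$ owns variables $d_c$, $x_c$ and $q_{c,n}$ for $n\in\omega$. All these variables are distinct. Put
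\[
V^*=\{v^*\mid v\in V\},\qquad O_F=\{v,v^*\mid v\in V\setminus F\}.
\]

The model $W_T$ has a bottom state, labeled $\emptyset$, below all other states. Above it lie the following blocks, in which states are displayed by their labels. States of different blocks are distinct and incomparable.
\begin{enumerate}
\item For each sketch $(F,\langle v_1,\ldots,v_n\rangle)$ and each of its tags $q$, there is the {\em chain}
\[
O_F\cup\{q\}\ \prec\ \{v_1,q\}\ \prec\ \cdots\ \prec\ \{v_n,q\}.
\]
\item For each $c=(r,j)\in R\times\omega$, there is the {\em tower} with four layers
\[
V^*\cup\{d_c\}\ \prec\ \{v,q_{c,n}\}\ \ (v\in V_r,\ n\in\omega)\ \prec\ \{y_r\}\ \prec\ \{x_c\}.
\]
The second layer is an infinite antichain. Each of the others is a single state.
\end{enumerate}
All ranks are finite, so $W_T$ is a model of height at most $\omega$. The only repeated labels are the worlds $\{y_r\}$. Let $\NI_T$ be the relation defined by $W_T$.

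When an assertion $\alpha\NI\beta$ is under consideration, $X$ will denote the finite set of its variables, and $F_X$ the set of items $v$ with $v\in X$ or $v^*\in X$. The {\em trace} of a state is the intersection of its label with $X$.

\begin{lemma}\label{le:effective}
The relation $\NI_T$ is decidable from $T$, uniformly. In particular, it depends continuously on $T$.
\end{lemma}
\begin{proof}
If $\emptyset\models\alpha$, then $\alpha\NI_T\beta$ iff $\emptyset\models\beta$. Suppose $\emptyset\not\models\alpha$. States with empty trace may then be ignored, and we must decide whether some block contains an $\alpha$-minimal state that falsifies $\beta$.

Any given block can be inspected, since the finite set of traces in each layer is computable. Only finitely many blocks have their tag, or one of their own variables, in $X$. Consider the other blocks.

If $(F,\vec v)$ is a sketch, deleting the items outside $F_X$ from both $F$ and $\vec v$ leaves a sketch. For tags outside $X$, the two chains have the same sequence of non-empty traces. So it suffices to inspect the finitely many sketches with $F\subseteq F_X$, and these can be listed from $T$.

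In the remaining towers the traces depend only on $r$, and they are the same for all $r$ such that $y_r,m_r\notin X$. Again finitely many inspections suffice.
\end{proof}

\subsection{Injective models of $\NI_T$}

Given $z\in2^\omega$, we modify $W_T$ to obtain $W_{T,z}$. Delete the third layer of every tower, keeping the order on the remaining states. For each $v\in V$ add one {\em new} state, labeled $\{v\}$, above the bottom state. Order the new states by $<_z$. Finally, for $c=(r,j)$, put the new state $\{v\}$ below the top $\{x_c\}$ whenever $v\leq_z y_r$. The result is a strict partial order with an injective labeling.

\begin{lemma}\label{le:injective}
$W_{T,z}$ is an injective model of $\NI_T$. It is well-founded if $T(z)$ is.
\end{lemma}
\begin{proof}
The tops of the towers are maximal. Every other old state has the same predecessors as in $W_T$. So an infinite descending sequence must eventually consist of new states, and the statement about well-foundedness follows from lemma~\ref{le:build}.

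We check smoothness for arbitrary $z$. If $\emptyset\models\alpha$, the bottom state is the least state satisfying $\alpha$. If not, a new state $\{v\}$ can satisfy $\alpha$ only if $v$ occurs in $\alpha$. Hence no infinite descending sequence consists of states satisfying $\alpha$, and smoothness follows.

Now fix $\alpha$ and $\beta$. It suffices to show that the $\alpha$-minimal states of the two models have the same traces. There are three kinds of states.

{\em A state common to both models.} We claim that its predecessors have the same set of traces in both. This needs an argument only for a top $\{x_c\}$, with $c=(r,j)$. In both models it has a predecessor labeled $\{y_r\}$. By (R2), its other new predecessors have labels $\{v\}$ with $v\in V_r$. Such a state has the same trace as $\{v,q_{c,n}\}$ for large $n$.

{\em A deleted state, labeled $\{y_r\}$.} For the same reason, every trace found below the new state $\{y_r\}$ in $W_{T,z}$ is found below the deleted state in $W_T$. If the deleted state is $\alpha$-minimal, so is the new one.

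{\em A new state $\{v\}$.} Let $F=F_X\cup\{v\}$. List the set $\{w\in F\mid w\leq_z v\}$ as $v_1,\ldots,v_n=v$, in an order extending $<_z$. By (R1) and transitivity, $(F,\langle v_1,\ldots,v_n\rangle)$ is a sketch. Take one of its tags $q\notin X$. The top $\{v,q\}$ of the resulting chain has the same trace as $\{v\}$. Each of its predecessors has the empty trace or the trace of some $\{v_i\}$ with $v_i<_z v$. So if $\{v\}$ is $\alpha$-minimal in $W_{T,z}$, then $\{v,q\}$ is $\alpha$-minimal in $W_T$.
\end{proof}

\subsection{Finite-to-one models of $\NI_T$}

We first express (R1) by conditional assertions.

\begin{lemma}\label{le:block}
If a finite set $B\subseteq V$ meets every support of $v$, then
\[
v\vee v^*\vee\bigvee B\ \NI_T\ v^*\vee\bigvee B .
\]
\end{lemma}
\begin{proof}
Let $s$ be a state of $W_T$ that satisfies $v$ but not $v^*$. We must find a predecessor of $s$ that satisfies the antecedent. If $s$ is in a tower, it lies above the first layer, which satisfies $v^*$. Otherwise $s$ is a state $\{v_i,q\}$, with $v_i=v$, in the chain of a sketch $(F,\vec v)$. Take the support of $v_i$ provided by the definition of a sketch, and an element $b\in B$ of this support. If $b\in F$, then $b=v_j$ for some $j<i$, and $\{v_j,q\}$ satisfies $b$. If $b\notin F$, then $O_F\cup\{q\}$ satisfies $b$.
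\end{proof}

\begin{lemma}\label{le:extract}
Every finite-to-one model of $\NI_T$ has a suborder that carries a realization with a finite-to-one labeling.
\end{lemma}
\begin{proof}
Let $W$ be such a model, and fix $c=(r,j)$. The closure of the set of labels below $\{x_c\}$ in $W_T$ is
\[
C_c=\bigl\{\emptyset,\ V^*\cup\{d_c\},\ \{y_r\}\bigr\}\ \cup\
\bigl\{\{v\},\ \{q_{c,n}\},\ \{v,q_{c,n}\}\ \big|\ v\in V_r,\ n\in\omega\bigr\}.
\]

First we find a state $t_c$ of $W$, labeled $\{x_c\}$, all of whose predecessors have labels in $C_c$. For every variable $p\neq x_c$ we have $x_c\wedge p\NI_T{\bf false}$. So the states of $W$ that satisfy $x_c$ are all labeled $\{x_c\}$, and there are finitely many of them. Suppose each has a predecessor with a label outside $C_c$. As $C_c$ is closed, some formula $\alpha$ is true at these finitely many labels and false throughout $C_c$. Then $W$ satisfies $x_c\vee\alpha\NI\neg x_c$. But the top of the tower $c$ refutes this assertion in $W_T$. So $t_c$ exists.

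Next, $x_c\vee y_r\NI_T y_r$, because the only state of $W_T$ satisfying $x_c$ lies above a state satisfying $y_r$. Hence $t_c$ is not $(x_c\vee y_r)$-minimal. By smoothness it has an $(x_c\vee y_r)$-minimal predecessor $s_c$. This state satisfies $y_r$ and its label is in $C_c$, so its label is $\{y_r\}$. None of its predecessors satisfies $y_r$.

Now keep $r$ fixed and let $j$ vary. Only finitely many states are labeled $\{y_r\}$, so $s_{(r,j)}=s_{(r,j')}$ for some $j\neq j'$. Call this state $s_r$. By transitivity, the labels of its predecessors lie in $C_{(r,j)}\cap C_{(r,j')}$. They differ from $\{y_r\}$, so each is $\emptyset$ or $\{v\}$ for some $v\in V_r$.

Let $A$ be the set of states $s$ with non-empty label such that $s\preceq s_r$ for some $r$. For $s\in A$ define $\lambda(s)$ by $l(s)=\{\lambda(s)\}$. This labeling is finite-to-one, and the states $s_r$ witness (R2).

Suppose (R1) fails at $s\in A$, and let $v=\lambda(s)$. From each of the finitely many supports of $v$, choose an item that labels no element of $A$ below $s$. Let $B$ be the set of chosen items; then $v\notin B$. Every predecessor of $s$ in $W$ is in $A$ or is labeled $\emptyset$. Thus $s$ is minimal for $v\vee v^*\vee\bigvee B$, and it falsifies $v^*\vee\bigvee B$. This contradicts lemma~\ref{le:block}.
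\end{proof}

\subsection{The lower bound}

The lemmas combine as follows.

\begin{theorem}[Reduction theorem]\label{th:main}
To each tree $T$ on $2\times\omega$ there corresponds a preferential relation $\NI_T$ on $L$, uniformly decidable from $T$, with the following properties.
\begin{enumerate}
\item It has an injective model, and it has a model of height at most $\omega$.
\item If $\|T\|<\infty$, it has a Shoham model.
\item Each of its finite-to-one well-founded models has height greater than $\|T\|$. In particular, if $\|T\|=\infty$, it has no such model.
\end{enumerate}
\end{theorem}
\begin{proof}
Decidability is lemma~\ref{le:effective}. Items 1 and 2 are witnessed by $W_T$ and the models $W_{T,z}$ of lemma~\ref{le:injective}. Item 3 follows from lemmas~\ref{le:extract} and~\ref{le:decode}, since the height of a suborder is at most that of the whole order.
\end{proof}

Already the full tree yields a decidable relation that satisfies each of Shoham's requirements separately, although every well-founded model of it repeats some world infinitely often.

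Let ${\cal S}$ be the set of relations on $L$ that have a Shoham model. Let ${\cal F}\supseteq{\cal S}$ be the set of those that have a finite-to-one well-founded model.

\begin{theorem}[Complexity of Shoham's semantics]\label{th:complete}
Every set ${\cal C}$ with ${\cal S}\subseteq{\cal C}\subseteq{\cal F}$ is $\Sig$-hard. The sets ${\cal S}$ and ${\cal F}$ are $\Sig$-complete. So is, for each $k\geq1$, the set of relations that have a well-founded model with at most $k$ copies of each world.
\end{theorem}
\begin{proof}
Let $A\subseteq2^\omega$ be $\Sig$, with normal form $a\mapsto T_a$. By theorem~\ref{th:main}, the continuous map sending $a$ to $\NI_{T_a}$ takes $A$ into ${\cal S}$ and the complement of $A$ into the complement of ${\cal F}$. This proves hardness.

For the upper bounds, lemma~\ref{le:countable} lets us restrict attention to models whose states are natural numbers. Such a model is coded by an element of $2^\omega$. It is an arithmetical condition that the code describes a model of a given relation, with at most $k$, or with finitely many, copies of each world. Well-foundedness is a $\Pi^1_1$ condition. So the existence of a suitable code is $\Sigma^1_2$.
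\end{proof}

\subsection{Rules and heights}

We adopt a generous notion of rule. A {\em postulate} is a condition on a relation $\NI$ of the form
\[
\forall\vec\alpha\in L^\omega\ \ \exists\vec\beta\in L^\omega\quad({\NI},\vec\alpha,\vec\beta)\in{\cal B},
\]
where ${\cal B}$ is a Borel set. All the rules of \cite{KLM}, including {\bf Loop} and {\bf Rational Monotonicity}, are postulates. So is any rule with countably many positive or negative premises, countably many alternative conclusions, and a Borel side condition on its formulas. None of these examples even needs the second quantifier.

\begin{corollary}\label{co:rules}
Suppose that countably many postulates hold for every relation on $L$ that has a Shoham model. Then they all hold for some relation that has an injective model and a model of height at most $\omega$, but no finite-to-one well-founded model.
\end{corollary}
\begin{proof}
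The postulates define a $\Pit$ set ${\cal C}\supseteq{\cal S}$. Let $A$ be $\Sig$ but not $\Pit$, with normal form $a\mapsto T_a$. The set of those $a$ for which $\NI_{T_a}$ is in ${\cal C}$ is $\Pit$ and includes $A$. It therefore contains some $a\notin A$. By theorem~\ref{th:main}, $\NI_{T_a}$ is as required.
\end{proof}

We turn to the height of Shoham models when they do exist.

\begin{corollary}\label{co:height}
\begin{enumerate}
\item For every countable ordinal $\xi$, some relation on $L$ has a model of height at most $\omega$ and a Shoham model, while all its finite-to-one well-founded models have height greater than $\xi$.
\item If $\xi<\delta^1_2$, this relation may be taken decidable.
\item A decidable relation that has a Shoham model has one of height less than $\delta^1_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For item 1, apply theorem~\ref{th:main} to a tree $T$ such that $T(z)$ is, for every $z$, one fixed well-founded tree of rank $\xi$.

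For item 2, let $w_0\in2^\omega$ be a $\Delta^1_2$ code of a well-ordering of type $\xi$. The singleton $\{w_0\}$ is $\Sigma^1_2$; let $w\mapsto T_w$ be a computable normal form for it. View each $z\in2^\omega$ as a pair $(w,z')$. Form a tree $Q(z)$ on $\omega$ by joining, under a new root, the tree $T_w(z')$ and the tree of finite descending sequences of the relation coded by $w$. Then $Q(z)$ is uniformly computable from $z$. It is well-founded for some $z$. Whenever it is well-founded, $w=w_0$, so its rank is at least $\xi$.

Put a pair $(\sigma,\tau)$ of length $n$ into $T$ unless the algorithm for $Q$, run for $n$ steps with oracle $\sigma$, rejects an initial segment of $\tau$. This is a decidable tree. For every $z$, the tree $T(z)$ includes $Q(z)$ and has the same infinite branches. So $\xi\leq\|T\|<\infty$, and theorem~\ref{th:main} applies.

For item 3, consider the codes of well-orderings into which some countable Shoham model of the relation has a strictly order-preserving map. Since the relation is decidable, they form a $\Sigma^1_2$ set. By lemma~\ref{le:countable} this set is non-empty, and by the basis theorem it has a $\Delta^1_2$ element. The order type of that element is less than $\delta^1_2$ and bounds the height of the corresponding model.
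\end{proof}

The effective normal form also turns every $\Sigma^1_2$ sentence into a question about one decidable relation. For example, there is a decidable preferential relation that has a Shoham model iff ZFC has a transitive model.

\section{Relations of finite height}\label{sec:finite}

The models $W_T$ have finite ranks, but we have put no common bound on them. We now show that such a bound would make the lower bounds for finite-to-one models impossible. In this section $\NI$ is a fixed relation, and $W_0$ is a model of it of finite height $N$.

\subsection{Licensed worlds}

As in \cite{KLM}, a world is {\em normal} for $\alpha$ if it satisfies every $\beta$ such that $\alpha\NI\beta$.

\begin{definition}
A set $E$ of worlds {\em licenses} a world $x$ iff $x$ is normal for every formula that is true at $x$ and false throughout $E$.
\end{definition}

Three remarks follow directly from the definition. If $E$ licenses $x$ and $E\subseteq\overline{E'}$, then $E'$ licenses $x$. In a model of $\NI$, the labels below any state license its label. Conversely, a model in which the labels below each state license its label satisfies all the assertions of $\NI$.

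For a closed set $D$ of worlds, define
\[
K_0(D)=\emptyset,\qquad K_{i+1}(D)=\{x\in D\mid K_i(D)\mbox{ licenses }x\}.
\]
The next lemma is the only place where $W_0$ is used.

\begin{lemma}\label{le:layers}
If a closed set $D$ licenses a world $x\notin D$, then $K_N(D)$ licenses $x$.
\end{lemma}
\begin{proof}
Write $K_i$ for $K_i(D)$. We first prove, by induction on $i$:
\begin{quote}
for every $\gamma$ false throughout $K_i$ there is an $\alpha$, false throughout $D$, such that for every state $s$ of $W_0$ of rank less than $i$ that satisfies $\gamma$, some $t\preceq s$ satisfies $\alpha$.
\end{quote}
For $i=0$ take $\alpha={\bf false}$. Suppose $\gamma$ is false throughout $K_{i+1}$. A world $y\in D$ that satisfies $\gamma$ is not licensed by $K_i$. So there is an assertion $\gamma_y\NI\beta_y$ of the relation with $y\models\gamma_y\wedge\neg\beta_y$ and $\gamma_y$ false throughout $K_i$. Let $\alpha_y$ be given by the induction hypothesis for $\gamma_y$. By compactness there is a finite set $Y$ of such worlds for which $\delta=\bigvee_{y\in Y}(\gamma_y\wedge\neg\beta_y)$ holds at every world of $D$ satisfying $\gamma$. Put
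\[
\alpha=(\gamma\wedge\neg\delta)\vee\bigvee_{y\in Y}\alpha_y .
\]
This formula is false throughout $D$. Let $s$ have rank at most $i$ and satisfy $\gamma$. If $s$ falsifies $\delta$, it satisfies $\alpha$. Otherwise it satisfies some $\gamma_y\wedge\neg\beta_y$ with $y\in Y$, so it is not $\gamma_y$-minimal. It then has a predecessor of rank less than $i$ satisfying $\gamma_y$, and hence a predecessor satisfying $\alpha_y$. The induction is complete.

Suppose now that $K_N$ does not license $x$. Take $\gamma\NI\beta$ with $x\models\gamma\wedge\neg\beta$ and $\gamma$ false throughout $K_N$, and take the corresponding $\alpha$. Since $x\notin D$, some formula $\varepsilon$ is true at $x$, is false throughout $D$, and implies $\gamma\wedge\neg\beta$. Every state of $W_0$ satisfying $\varepsilon$ has a predecessor satisfying $\gamma$, and therefore a predecessor satisfying $\alpha$. Thus $\alpha\vee\varepsilon\NI\neg\varepsilon$. But $\alpha\vee\varepsilon$ is true at $x$ and false throughout $D$, so $x$ is normal for it. This contradicts $x\models\varepsilon$.
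\end{proof}

\subsection{Sparing finitely many worlds}

Let $W=\langle S,l,\prec\rangle$ be any model of $\NI$. Write $D(s)$ for the closure of the set of labels below $s$. Call $s$ {\em useful} if $l(s)\notin D(s)$. If $s$ is $\alpha$-minimal, then $\alpha$ is false throughout $D(s)$, so $s$ is useful. Note that $s\prec t$ implies $D(s)\subseteq D(t)$.

We want to rebuild what lies below a useful state $t$ in finitely many layers, without making fresh copies of the worlds in a given finite set $F$. Define subsets $E_i=E_i(t,F)$ of $D(t)$ by
\begin{align*}
E_0&=\{l(s)\mid s\prec t,\ s\mbox{ useful},\ l(s)\in F\},\\
E_{i+1}&=E_i\cup\{x\in D(t)\setminus F\mid E_i\mbox{ licenses }x\}.
\end{align*}

\begin{lemma}\label{le:spare}
For every useful $t$ and finite $F$, some $E_n(t,F)$ licenses $l(t)$.
\end{lemma}
\begin{proof}
We begin with an observation.
\begin{quote}
$(*)$ If $s\preceq t$ is useful and $D(s)\cap F\subseteq\overline{E_i}$, then $E_{i+N}$ licenses $l(s)$.
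\end{quote}
Indeed, $K_j(D(s))\subseteq\overline{E_{i+j}}$ by induction on $j$. For the induction step, let $x\in K_{j+1}(D(s))$. If $x\in F$, then $x\in\overline{E_i}$. If not, $x$ is in $D(t)\setminus F$ and is licensed by $E_{i+j}$, so $x\in E_{i+j+1}$. Lemma~\ref{le:layers}, applied to $D(s)$ and $l(s)$, now gives $(*)$.

Put $J_i=(D(t)\cap F)\setminus\overline{E_i}$. These finite sets decrease with $i$. Suppose $J_i\neq\emptyset$, and let $\alpha$ be any formula true throughout $J_i$. As $J_i\subseteq D(t)$, some predecessor of $t$ satisfies $\alpha$. By smoothness and transitivity there is an $\alpha$-minimal $s\prec t$. It is useful and $D(s)$ misses $J_i$, so $(*)$ applies to it. Hence $l(s)\in E_{i+N+1}$: either $l(s)\in F$ and it is already in $E_0$, or it is a world of $D(t)\setminus F$ licensed by $E_{i+N}$.

Thus every clopen set that includes $J_i$ meets $E_{i+N+1}$. Since $J_i$ is finite, one of its points lies in $\overline{E_{i+N+1}}$. So $J_{i+N+1}$ is strictly smaller than $J_i$. It follows that some $J_i$ is empty, and then $(*)$ applies to $s=t$.
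\end{proof}

\begin{theorem}[Finite height]\label{th:finite}
If a relation on $L$ has a model of finite height and a finite-to-one model, then it has a finite-to-one model of height at most $\omega$.
\end{theorem}
\begin{proof}
By lemma~\ref{le:countable}, let $W$ be a countable finite-to-one model of the relation. Choose a countable set ${\cal X}$ of worlds, containing all the labels of $W$, such that ${\cal X}\cap E_i(t,F)$ is dense in $E_i(t,F)$ for every useful $t$, finite $F\subseteq{\cal X}$ and $i\in\omega$. Such a set is obtained in $\omega$ rounds, since every set of worlds has a countable dense subset. List ${\cal X}$ without repetition as $x_0,x_1,\ldots$

If $t$ is useful and $l(t)=x_k$, call $k$ the {\em index} of $t$. Put $F_t=\{x_0,\ldots,x_{k-1}\}$ and $E^t_i=E_i(t,F_t)$. By lemma~\ref{le:spare}, choose $n_t$ such that $E^t_{n_t}$ licenses $l(t)$. Since $W$ is finite-to-one, only finitely many useful states have a given index.

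We define a new model $W'$. For each useful $t$ it contains $t$, with its old label, and a state $(t,x)$, labeled $x$, for each $x\in{\cal X}\cap(E^t_{n_t}\setminus E^t_0)$. The {\em level} of $(t,x)$ is the least $i$ with $x\in E^t_i$. The order of $W'$ is the transitive closure of the following comparisons:
\begin{enumerate}
\item each $(t,x)$ is below $t$, and below each $(t,x')$ of greater level;
\item each useful $s$ with $s\prec t$ in $W$ and $l(s)\in F_t$ is below $t$ and below each $(t,x)$.
\end{enumerate}

{\em Height.} A descending path of these comparisons, starting at $t$ or at some $(t,x)$, makes at most $n_t$ steps of the first kind before it stops or moves to a useful state of smaller index. There are finitely many such states. By induction on the index, the descending paths from any given state have bounded length. So $W'$ is a strict partial order with finite ranks, and hence a model of height at most $\omega$.

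{\em Copies.} The world $x_k$ labels finitely many useful states. It labels a state $(t,x_k)$ only if $x_k\notin F_t$, that is, only if the index of $t$ is at most $k$. So $W'$ is finite-to-one.

{\em Assertions of the relation.} The labels below a state $(t,x)$ of level $i+1$ include ${\cal X}\cap E^t_i$. This set is dense in $E^t_i$, so it licenses $x$. Likewise the labels below $t$ include ${\cal X}\cap E^t_{n_t}$, which licenses $l(t)$. So $W'$ satisfies all the assertions of $\NI$.

{\em Other assertions.} By induction on the index, all labels below $t$ in $W'$ belong to $D(t)$. If $\alpha\NI\beta$ is not in the relation, some $\alpha$-minimal state $t$ of $W$ falsifies $\beta$. It is useful and $\alpha$ is false throughout $D(t)$. So $t$ is $\alpha$-minimal in $W'$ too, and $W'$ refutes the assertion.
\end{proof}

Thus ``height at most $\omega$'' cannot be replaced by ``finite height'' in theorem~\ref{th:main}, in corollary~\ref{co:rules} or in corollary~\ref{co:height}.

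\section{Summary, future work and conclusion}

Over a countably infinite propositional language, six finitary rules describe the relations defined by preferential models. The relations defined by injective well-founded models form a $\Sig$-complete set, and allowing finitely many copies of each world does not lower the complexity. Since countably many copies always suffice, the gap in theorem~\ref{th:complete} is as wide as it can be.

Among relations that have a finite-to-one model, there is a sharp threshold. If some model has finite height, then some finite-to-one model has height at most $\omega$. If we know only that some model has height $\omega$, then finite-to-one models may need arbitrarily large countable height, or may all be ill-founded.

Two matters have not been treated. The construction of theorem~\ref{th:finite} does not preserve injectivity, and we have not classified the relations of finite height that have a Shoham model. Also, lemmas~\ref{le:decode} and~\ref{le:extract} use transitivity, so our lower bounds say nothing about the non-transitive structures mentioned in \cite{KLM}.

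The passage from worlds to states, and from well-foundedness to smoothness, may look like a technical convenience. Our results show that, for an infinite language, no countable list of postulates can undo both changes at once.

\end{document}
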